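# A Short Proof of the PushForward Theorem for Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensitivity analysis in a linear structural causal model asks for a causal effect as a function of a non-zero error covariance. The PushForward theorem of Cinelli, Kumor, Chen, Pearl and Bareinboim (2019) converts this question into an ordinary identification problem on a modified graph. Its original proof compares the treks of the two graphs. In this paper, we derive the theorem from one rank-two matrix identity, using no external result. The proof covers every acyclic graph, every set of known directed edges, and every position of the known bidirected edge. It also supplies two corrections that the printed construction needs when the edge is pushed from a descendant of its other endpoint. As in the original proof, identifiability means that the covariance equations determine the coefficient. We show by example that generic identifiability in the modified graph would not suffice.

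## 1. Introduction

A causal conclusion drawn from observational data is only as credible as the assumptions behind it. A long-standing way to probe an assumption is to allow a violation of a given size and compute what becomes of the conclusion. Cornfield et al. (1959) argued in this way that hidden confounding could not plausibly account for the association between smoking and lung cancer. In a linear structural causal model (SCM), the size of a violation is the value of an edge, and the task is to identify an effect when that value is fixed at a number other than zero.

Several methods put such information to use. Known directed edges give rise to auxiliary variables (Chen et al., 2016), and equalities between edges can be added to instrumental sets (Zhang et al., 2021). For a known bidirected edge, Cinelli et al. (2019) introduced PushForward, which moves the edge from one endpoint to that endpoint's children and adjusts the covariance matrix. Their Theorem 1 says that identification in the modified model carries back to the original one. Their proof, the only one we know, expands the covariances by the trek rule, matches the treks of the two graphs in three classes of equations, and then justifies a substitution of variables in the resulting polynomial system.

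The construction and the theorem are due to Cinelli et al., and our tools are familiar ones. Writing the covariance equations as a zero pattern of $(I-\Lambda)\Sigma(I-\Lambda)^\top$ is the starting point of Foygel et al. (2012). Restriction to an ancestral set of nodes is standard (see Drton & Weihs, 2016). Closest in spirit, Yao & Evans (2022) use treks to compute how deleting an edge changes the covariances, and express the deletion of a directed edge as a shift of the data along a vector of total effects. Such a vector also appears below. This paper makes two contributions:

1. We prove the PushForward theorem by one matrix identity, which has the adjusted covariances on its left side and the moved edges on its right. Treks, the correspondence between them, and the substitution argument are not needed.
2. We delimit the statement. We correct the construction in one configuration, show that global identifiability and estimands with non-vanishing denominators carry back to the original model, and show that generic identifiability need not.

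Section 2 fixes notation. Section 3 introduces the identity through an example and states the theorem. Section 4 discusses other meanings of identifiability. The whole proof of the theorem is in Appendix A, and it does not depend on Section 4 or on the other appendices.

## 2. Preliminaries

A linear SCM is a system $V=\Lambda V+U$ whose errors $U=(u_v)$ have a positive definite covariance matrix $\mathcal E=(\epsilon_{ab})$. Its graph $G$ records which parameters may be non-zero. An edge $a\to b$ allows the coefficient $\lambda_{ab}$, which sits in row $b$ and column $a$ of $\Lambda$. An edge $a\leftrightarrow b$ allows $\epsilon_{ab}$. Error variances correspond to no edge and are left free. Graphs have no directed cycles, and variables need not be standardized. The covariance matrix $\Sigma=(\sigma_{ab})$ of $V$ is characterized by

$$(I-\Lambda)\,\Sigma\,(I-\Lambda)^\top=\mathcal E. \tag{1}$$

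**Definition 1** ($\theta$-identifiability)**.** *Let $\Sigma$ be a symmetric matrix. A* solution *for $\langle G,\Sigma\rangle$ is a pair $(\Lambda,\mathcal E)$ that has the zeros required by $G$ and satisfies Eq. 1. Given known parameter values $\theta$, a coefficient is* $\theta$-identifiable *in $\langle G,\Sigma\rangle$ if it has the same value in all solutions that agree with $\theta$. When $\theta$ is empty, we call it* identifiable.

This is the notion in Definition 2 and Appendix B of Cinelli et al. (2019). If $\Sigma$ is positive definite, Eq. 1 makes $\mathcal E$ positive definite as well, so the solutions are exactly the SCMs on $G$ with covariance matrix $\Sigma$.

We write $Ch(x)$ for the children of $x$, $De(y)$ for the proper descendants of $y$, and $e_v$ for the coordinate vector of node $v$. The *total effect* $\delta_{yz}$ is the sum, over directed paths from $y$ to $z$, of the product of the coefficients on the path. Thus $\delta_{yy}=1$. Since $(I-\Lambda)^{-1}=I+\Lambda+\Lambda^2+\cdots$, the entries of $(I-\Lambda)^{-1}e_y$ are the numbers $\delta_{yz}$.

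Given a set $\mathcal D$ of directed edges with known coefficients, we call $\delta_{yz}$ *known* if every directed path from $y$ to $z$ uses only edges of $\mathcal D$. This includes the case where there is no such path and $\delta_{yz}=0$. To *prune* a node is to delete it and its descendants, together with their rows and columns of $\Sigma$.

## 3. Pushing forward a known error covariance

We begin with the running example of Cinelli et al. (2019), with its nodes renamed. The graph is $x\to c\to y$ with bidirected edges $x\leftrightarrow c$ and $x\leftrightarrow y$, and $\epsilon=\epsilon_{xy}$ is known. Put $A=I-\Lambda$, and let $\Sigma'=\Sigma-\epsilon(e_xe_y^\top+e_ye_x^\top)$ be the result of subtracting $\epsilon$ from $\sigma_{xy}$. Here $Ae_x=e_x-\lambda_{xc}e_c$ and $Ae_y=e_y$. In the order $x,c,y$, Eq. 1 therefore gives

$$A\Sigma'A^\top=\begin{pmatrix}\epsilon_{xx}&\epsilon_{xc}&0\\ \epsilon_{xc}&\epsilon_{cc}&\lambda_{xc}\epsilon\\ 0&\lambda_{xc}\epsilon&\epsilon_{yy}\end{pmatrix}.$$

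Multiplication by $A$ has moved the edge $x\leftrightarrow y$ to $c\leftrightarrow y$. The new zero reads $\sigma_{xy}-\epsilon-\lambda_{cy}\sigma_{xc}=0$, which is the sensitivity curve $\lambda_{cy}=(\sigma_{xy}-\epsilon)/\sigma_{xc}$.

The calculation relied on $Ae_y=e_y$, which holds because $y$ has no children. In an arbitrary graph, we replace $e_y$ by the vector that $A$ does send to $e_y$, namely the vector $d=A^{-1}e_y$ of total effects. With $r=Ae_x$, this gives

$$\boxed{\,A\big[\Sigma-\epsilon\,(e_xd^\top+d\,e_x^\top)\big]A^\top=\mathcal E-\epsilon\,(r\,e_y^\top+e_yr^\top).\,} \tag{2}$$

The bracket is the adjusted covariance matrix, and the right side is the error covariance matrix after the edge has moved. Pruning serves only to discard unknown entries of $d$. Reading Eq. 2 entry by entry gives the theorem.

**Theorem 1** (PushForward)**.** *Let a linear SCM have graph $G$ and covariance matrix $\Sigma$. Suppose that $\epsilon=\epsilon_{xy}$ and the coefficients of the edges in $\mathcal D$ are known. Form $\langle G',\Sigma'\rangle$ by the following changes, keeping $\Sigma'$ symmetric.*

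1. *Delete $x\leftrightarrow y$ and put $\sigma'_{xy}=\sigma_{xy}-\epsilon$.*
2. *Join $y$ by a bidirected edge to each child $c\ne y$ of $x$.*
3. *For each $z\in De(y)$ other than $x$, put $\sigma'_{xz}=\sigma_{xz}-\epsilon\,\delta_{yz}$ if $\delta_{yz}$ is known, and prune $z$ otherwise.*
4. *If $\delta_{yx}$ is known, put $\sigma'_{xx}=\sigma_{xx}-2\epsilon\,\delta_{yx}$.*

*Every solution for $\langle G,\Sigma\rangle$ that agrees with $(\epsilon_{xy},\mathcal D)$ yields a solution for $\langle G',\Sigma'\rangle$, in which the edges of Step 2 have values $\epsilon'_{cy}=\epsilon_{cy}+\lambda_{xc}\epsilon$ and all other edges of $G'$ keep their values.*

*Consequently, if $\lambda_{ab}$ is identifiable, or merely $\mathcal D$-identifiable, in $\langle G',\Sigma'\rangle$, then it is $(\epsilon_{xy},\mathcal D)$-identifiable in $\langle G,\Sigma\rangle$, with the same value.*

When $x\notin De(y)$, Step 4 changes nothing and this is exactly the original construction. (The original statement prints $\lambda_{cy}$ in the formula for $\epsilon'_{cy}$, but its proof and pseudocode use $\lambda_{xc}$.)

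When $x\in De(y)$, the printed construction differs in two respects: it leaves $\sigma_{xx}$ unchanged, and it retains $x$ even if an ancestor of $x$ is removed. Appendix C shows that the first can give a wrong value, and that the second can make an unidentifiable coefficient appear identifiable.

## 4. Identifiability in the modified model

Theorem 1 concerns identifiability at the matrix $\Sigma'$. Identification methods usually deliver something slightly different, either a guarantee for all SCMs on $G'$ or a formula valid for almost all of them. To apply these, one must allow for the fact that $\Sigma'$ can be indefinite. For instance, the model $x\to y$, $x\leftrightarrow y$ with $\Sigma=I$, $\lambda_{xy}=2$ and $\epsilon=-2$ has $\sigma'_{xy}=2$. This causes no difficulty (Prop. 1).

**Proposition 1.** *In the setting of Theorem 1, let $S$ denote the covariance matrix of an SCM on $G'$.*

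*(a) If $S$ determines $\lambda_{ab}$ for every SCM on $G'$, then $\lambda_{ab}$ is $(\epsilon_{xy},\mathcal D)$-identifiable for every SCM on $G$.*

*(b) If polynomials $p,q$ satisfy $q(S)\lambda_{ab}=p(S)$ for almost every SCM on $G'$, then $\lambda_{ab}=p(\Sigma')/q(\Sigma')$ for every SCM on $G$ with $q(\Sigma')\ne0$. If $q(\Sigma')\neq0$ for one SCM on $G$, then this is so for almost all of them.*

It is tempting to omit the condition on the denominator. However, the edges created in Step 2 have values proportional to the coefficients $\lambda_{xc}$, so they need not be generic for $G'$. Two children are enough for this to matter (Prop. 2).

**Proposition 2.** *Let $\mathcal D=\emptyset$, and let $G$ have the edges*

$$x\to a,\quad x\to c,\quad a\to b,\quad c\to b,\quad a\leftrightarrow b,\quad c\leftrightarrow b,\quad x\leftrightarrow y.$$

*Then $\lambda_{ab}$ is identifiable for almost every SCM on $G'$, but it is not $\epsilon_{xy}$-identifiable for any SCM on $G$ with $\lambda_{xc}\ne0$.*

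Thus the theorem would be false if its hypothesis were read as generic identifiability in the graph $G'$. A sensitivity curve obtained from a generic criterion, such as instrumental sets (Brito & Pearl, 2002), should have its denominator checked. By Prop. 1(b), one non-zero evaluation is enough.

## 5. Conclusion

We proved the PushForward theorem by observing that a rank-two change of the observed covariances corresponds to a rank-two change of the error covariances. The identity accounts for every step of the construction, including the variance adjustment needed when $x$ descends from $y$. The proof never uses positive definiteness, so it also justifies applying PushForward to its own output, as is done when several error covariances are known.

## Appendix

### A. Proof of Theorem 1

*Proof.* Take any solution $(\Lambda,\mathcal E)$ for $\langle G,\Sigma\rangle$ that agrees with $(\epsilon_{xy},\mathcal D)$, and put $A=I-\Lambda$. A retained node has no pruned parent, so its row of $A$ vanishes in the pruned columns. Hence $A\Sigma A^\top=\mathcal E$ still holds after all three matrices are restricted to the retained nodes, and we restrict them. If $x$ was pruned, so were its children, and this restriction is already the required solution.

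Otherwise, let

$$d=A^{-1}e_y=(\delta_{yz})_z,\qquad r=Ae_x=e_x-\sum_{c\in Ch(x)}\lambda_{xc}e_c .$$

Since $A(e_xd^\top)A^\top=(Ae_x)(Ad)^\top=r\,e_y^\top$, we have Eq. 2:

$$A\big[\Sigma-\epsilon\,(e_xd^\top+d\,e_x^\top)\big]A^\top=\mathcal E-\epsilon\,(r\,e_y^\top+e_yr^\top).$$

The right side differs from $\mathcal E$ only in row and column $y$. Its $(x,y)$ entry is $0$, its $(c,y)$ entry is $\epsilon_{cy}+\lambda_{xc}\epsilon$ for each child $c\ne y$ of $x$, and no other pair of distinct nodes is affected. It therefore has the zeros required by $G'$ and the stated edge values.

The bracket differs from $\Sigma$ only in row and column $x$. Its $(x,z)$ entry is $\sigma_{xz}-\epsilon\delta_{yz}$ for $z\ne x$, and each such $\delta_{yz}$ is known. Its $(x,x)$ entry is $\sigma_{xx}-2\epsilon\delta_{yx}$. If $\delta_{yx}$ is also known, the bracket is $\Sigma'$. If it is not, all children of $x$ were pruned, so $Ae_x=e_x$. Adding $2\epsilon\delta_{yx}e_xe_x^\top$ to both sides then turns the bracket into $\Sigma'$ and changes only a diagonal entry on the right.

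We have obtained a solution for $\langle G',\Sigma'\rangle$ with the same directed coefficients. The matrix $\Sigma'$ is computed from $\Sigma$, $\epsilon$ and $\mathcal D$, so it does not depend on the solution we started from. Two starting solutions with different values of $\lambda_{ab}$ would therefore give two solutions for $\langle G',\Sigma'\rangle$ that agree with $\mathcal D$ and differ in $\lambda_{ab}$. This proves the last assertion. ∎

### B. Proof of Propositions 1 and 2

*Proof of Proposition 1.* (a) Take two solutions for $\langle G,\Sigma\rangle$ that agree with $(\epsilon_{xy},\mathcal D)$, and let $(\Lambda_i,\mathcal E'_i)$, $i=1,2$, be the solutions built from them in Appendix A. Put $w=x$ if $x$ is retained and $\delta_{yx}$ is not known, and $w=y$ otherwise. The vector $h=(I-\Lambda_i)^{-1}e_w$ does not depend on $i$: it is $e_x$ in the first case and a vector of known total effects in the second.

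Outside row and column $w$, each $\mathcal E_i'$ agrees with a positive definite matrix. By the Schur complement criterion, both matrices $\mathcal E_i'+t\,e_we_w^\top$ are positive definite for large $t$. Together with the $\Lambda_i$, they define two SCMs on $G'$ with the same covariance matrix $\Sigma'+t\,hh^\top$. The two values of $\lambda_{ab}$ are therefore equal.

(b) By acyclicity, $S=(I-\Lambda)^{-1}\mathcal E(I-\Lambda)^{-\top}$ is polynomial in the parameters of $G'$. The polynomial $q(S)\lambda_{ab}-p(S)$ vanishes almost everywhere on a non-empty open set, so it vanishes identically. Evaluating it at the solution given by Theorem 1 yields $q(\Sigma')\lambda_{ab}=p(\Sigma')$. Finally, $q(\Sigma')$ is polynomial in the parameters of $G$, so it is either identically zero or non-zero almost everywhere. ∎

*Proof of Proposition 2.* In $G'$, the edge $x\leftrightarrow y$ is replaced by $a\leftrightarrow y$ and $c\leftrightarrow y$. For an SCM on $G'$ with covariances $s_{vw}$ and error covariances $\epsilon'_{vw}$, the $(x,b)$ and $(y,b)$ entries of Eq. 1 read

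$$\begin{pmatrix}s_{xa}&s_{xc}\\ s_{ya}&s_{yc}\end{pmatrix}\begin{pmatrix}\lambda_{ab}\\ \lambda_{cb}\end{pmatrix}=\begin{pmatrix}s_{xb}\\ s_{yb}\end{pmatrix}.$$

The determinant is $\epsilon'_{xx}(\lambda_{xa}\epsilon'_{cy}-\lambda_{xc}\epsilon'_{ay})$, which is non-zero almost everywhere. This proves the first claim.

In an SCM on $G$, we have $\lambda_{xc}a-\lambda_{xa}c=\lambda_{xc}u_a-\lambda_{xa}u_c$. So, for every real $t$,

$$b=(\lambda_{ab}+t\lambda_{xc})\,a+(\lambda_{cb}-t\lambda_{xa})\,c+\big(u_b-t\lambda_{xc}u_a+t\lambda_{xa}u_c\big).$$

The new error term is uncorrelated with $u_x$ and $u_y$. Using this as the equation for $b$ gives another SCM on $G$ with the same variables, hence the same $\Sigma$, and with the same $\epsilon_{xy}$. If $\lambda_{xc}\ne0$, its coefficient on $a\to b$ takes every real value as $t$ varies. ∎

### C. The case where $x$ descends from $y$

The following examples show why Theorem 1 departs from the printed construction when $x\in De(y)$.

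**The variance of $x$.** Let $G$ be $y\to x\to c$ with $x\leftrightarrow y$. Let both directed edges be known and equal to $1$, let the error variances be $1$, and let $0<\epsilon<1$. Then $G'$ is $y\to x\to c$ with $c\leftrightarrow y$, and

$$\sigma'_{yy}=\sigma'_{xy}=1,\qquad \sigma'_{yc}=1+\epsilon,\qquad \sigma'_{xc}=2+\epsilon .$$

In any solution for $\langle G',\Sigma'\rangle$, the $(x,y)$ entry of Eq. 1 forces $\lambda_{yx}=1$. The $(x,c)$ entry then forces $\lambda_{xc}(\sigma'_{xx}-1)=1$. Step 4 gives $\sigma'_{xx}=2$ and the true value $\lambda_{xc}=1$. The unadjusted variance $2+2\epsilon$ gives the wrong value $1/(1+2\epsilon)$.

**Pruning $x$.** Let $G$ have the edges $y\to m\to x$, $y\to x$, $m\leftrightarrow x$ and $x\leftrightarrow y$, with $\mathcal D=\emptyset$ and $\lambda_{ym}\ne0$. Removing $m$ while retaining $x$ would leave the graph $y\to x$, in which $\lambda_{yx}$ is identifiable. In $G$, however,

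$$x=(\lambda_{yx}-t\lambda_{ym})\,y+(\lambda_{mx}+t)\,m+(u_x-t\,u_m)$$

for every real $t$, and the new error still has covariance $\epsilon$ with $u_y$. Hence $\lambda_{yx}$ is not $\epsilon_{xy}$-identifiable. Algorithms 5–8 of Cinelli et al. (2019) avoid this second situation, since they apply PushForward only when $x\notin De(y)$ or $\delta_{yx}$ is known.
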